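# Maximal Lifetime Scheduling with K Sensors to One Target, Balanced at All Times within O(log² n)

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Wan, and Jia showed that the linear programming bound on the lifetime of a surveillance system with $n$ sensors, and $k$ sensors to one target, can be attained. Their schedule delivers the prescribed workloads and data flows by the end of the lifetime. We show that these quantities can be delivered evenly throughout it. In a schedule of unit time slots, with each packet routed on its own path, every cumulative watching time and link traffic stays within $O(\log^2 n)$ of its proportional share. The bound does not depend on the length of the schedule; the earlier bounds of this kind known to us are polynomial in $n$. Any given slot can be computed in deterministic polynomial time. As a consequence, the linear programming lifetime, rounded down and possibly infinite, is also attained when sensors recharge at constant rates, provided each battery is enlarged by the energy of $O(\log^2 n)$ packets. We prove that $\Omega(\log n)$ is necessary in both results.

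**Index Terms**—Lifetime, scheduling, sensor network, energy harvesting, discrepancy, Birkhoff–von Neumann decomposition.

## 1 Introduction

A sensor surveillance system consists of sensors, targets, and a base station (BS). At every moment each target needs $k$ sensors, each sensor can watch at most one target, and the sensed data must reach the BS. Liu, Wan, and Jia [1] determined the maximal lifetime of such a system. A linear program (LP) gives the total watching times and data flows, and their main theorem turns these totals into a schedule.

That theorem does not control when a sensor does its work. The timing matters if batteries recharge, because a long session can empty a battery and a long rest wastes energy that a full battery cannot store. With slots of fixed length, we cannot avoid this by making sessions arbitrarily short.

In this paper, we strengthen the decomposition so that it controls every initial part of the schedule. The results are as follows.

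1. Every rational LP solution with acyclic data flow is realized exactly by a periodic schedule whose cumulative watching times and link traffic are always within $O(\log^2 n)$ of their proportional shares (Theorem 3). This follows from a result on arbitrary network flows (Theorem 2), which also covers the decomposition of doubly stochastic matrices into permutations.
2. With constant recharge rates, this schedule attains the LP lifetime, rounded down, if each battery has extra capacity for $O(\log^2 n)$ packets (Theorem 4).
3. Neither bound can be reduced below $\Omega(\log n)$ (Theorem 5).

Our schedule may change in every slot, and packets that meet at a sensor may leave it on different links. Its period can be exponentially long, so the algorithm computes any requested slot instead of listing all of them.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the solution in three steps. Section 5 contains an example and the lower bound, and Section 6 concludes.

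## 2 Related Work

The method of [1] repeatedly extracts matchings from a workload matrix. The case $k=1$ is treated in [2], and sensors that watch several targets in [3]. Faster decompositions follow from work on open shops [4] and regular bipartite graphs [5]. None of these results bounds the error at intermediate times. Perpetual operation with rechargeable batteries is discussed by Kansal et al. [6].

Even schedules are well understood for one target without relaying. There the error can be kept below one slot, by Tijdeman [7] for $k=1$ and by Baruah et al. [8] for general $k$.

For several targets, the same question arises in crossbar switches. Chang, Chen, and Huang [9] interleave the permutations of a fixed decomposition. The errors of the permutations then add up, which gives $O(n^2)$. Rosenblum, Goemans, and Tarokh [10] obtain a polynomial bound even for time-varying rates. The Steinitz lemma [11] gives an error linear in the number of quantities tracked, hence $O(n)$ packets for the $n$ batteries. A different bound, $O(\log H)$ for a period of $H$ slots, follows from the standard recursive halving used in edge coloring [12]. However, $H$ is a common denominator of the LP solution and has no bound in terms of $n$.

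Our construction applies halving to one range of rates at a time, and prevents the errors of different ranges from accumulating on the same arcs. It borrows three further tools. Lemma 1 adapts the girth argument of Awerbuch, Azar, and Bartal [13], and is related to the low-congestion cycle bases of Freedman and Hastings [14]. Lemma 2 uses Spencer's hyperbolic cosine potential [15]. The lower bound is a reduction to a theorem of Schmidt [17].

## 3 System Model and Problem Statement

There are $n\ge2$ sensors and $m\le n$ targets. We are given the targets each sensor can watch and the links on which it can transmit. Time is divided into unit slots, and a watching sensor produces one packet per slot. The following data are nonnegative rationals.

- $e^S,e^R$ = energy for sensing and for receiving one packet.
- $e^T_{il}$ = energy for transmitting one packet on link $(i,l)$.
- $q_i=e^S+e^R+\max_l e^T_{il}$ = the *packet energy* of sensor $i$.
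- $E_i$ = battery capacity of sensor $i$. Batteries start full.
- $h_i$ = energy recharged by sensor $i$ per slot. In [1], $h_i=0$.

A *schedule matrix* is a 0/1 matrix on the permitted sensor–target pairs, with $k$ ones in each column and at most one in each row. A *configuration* is a schedule matrix together with a path to the BS for each watching sensor. A *schedule* assigns a configuration to each slot.

If sensor $i$ spends energy $p$ in a slot, its battery level changes from $b$ to $\min\{E_i,b+h_i-p\}$. The *lifetime* is the number of initial slots for which all levels stay nonnegative. Unrolling the recursion shows that the lifetime is at least $L$ if and only if, for every sensor $i$ and every $\tau$ consecutive slots among the first $L$,

$$\text{energy spent by } i \text{ in these slots}\ \le\ E_i+\tau h_i. \tag{1}$$

The problem is to maximize the lifetime.

## 4 Our Solutions

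We first compute optimal average rates. We then decompose these rates into an even sequence of integral flows. Finally, we read a configuration from each integral flow.

### 4.1 Find Maximal Lifetime

Let $x_{ij}\ge0$ be the fraction of time that sensor $i$ watches target $j$. Let $f_{il}\ge0$ be the average number of packets per slot on link $(i,l)$. We minimize $\gamma\ge0$ subject to

$$\sum_i x_{ij}=k,\qquad \sum_j x_{ij}\le1,\qquad \sum_jx_{ij}+\sum_l f_{li}=\sum_l f_{il}, \tag{2}$$

$$p_i:=e^S\sum_jx_{ij}+e^R\sum_l f_{li}+\sum_l e^T_{il}f_{il}\ \le\ h_i+\gamma E_i \tag{3}$$

for all sensors $i$ and targets $j$. We assume that this LP is feasible, since otherwise the lifetime is zero. Let $L^*$ be the reciprocal of its optimum, with $1/0=\infty$.

Averaging the first $L$ slots of a surviving schedule gives a solution with $\gamma=1/L$. Hence no lifetime exceeds $L^*$. For $h_i=0$, this is the LP of [1] divided by $L$. Cancelling directed cycles does not increase any $p_i$, so we may take $f$ to be acyclic.

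### 4.2 Decompose Workloads and Flows

In this section we work in an arbitrary directed graph with at most $N$ arcs, where $N\ge2$. Circulations may have negative entries. Paths and cycles are simple and may traverse arcs backward, unless they are called directed. We identify them with their $\{0,\pm1\}$ vectors. Absolute values and inequalities between vectors are taken entrywise.

A *rounding* of a flow is an integral flow with the same net supplies in which each entry is rounded up or down. We use the following standard form of the integrality theorem. A rational flow with integral net supplies is a convex combination of at most $N+1$ of its roundings, and such a combination can be found in polynomial time.

#### 4.2.1 A Special Case: Circulations with Separated Rates

Our aim is to approximate $t\varphi$, for a nonnegative circulation $\varphi$, by an integral circulation that never decreases as $t$ grows. We will schedule the slowest arcs first. Each decision about a slow arc causes errors on faster arcs, and the first lemma spreads these errors out.

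Consider spanning subgraphs $G_0\subseteq G_1\subseteq\dots\subseteq G_J=G$, where $G_0$ has no arcs. Let $A_j$ be the set of arcs of $G_j$ that are not in $G_{j-1}$. A slash denotes contraction, so $G_j/G_{j-1}$ has arc set $A_j$.

**Lemma 1.** *Forests $F_j\subseteq G_{j-1}$ can be found in polynomial time such that, with $U_j=A_j\cup F_j$:*

1. *every circulation $\delta$ of $G_j/G_{j-1}$ extends to a circulation $\hat\delta$ supported on $U_j$;*
2. *every arc lies in at most $\omega=O(\log^2N)$ of the sets $U_j$.*

**Proof.** List the arcs with $A_1$ first, then $A_2$, and so on, and ignore their directions. Call an arc a *chord* if its ends are connected by earlier arcs. The other arcs form a forest $Z$.

Give the arcs arbitrary nonnegative lengths with sum $W$. For a chord $e$, let $d(e)$ be the distance between its ends along earlier arcs. Allowing all arcs of $Z$ does not change $d(e)$, because the added arcs are bridges.

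Fix $s>0$, and put $g=2\lceil\log_2N\rceil+2$ and $\rho=s/(3g)$. Let $I$ be the set of chords of length at most $\rho$ with $d(e)>s$. Among their ends, choose a maximal set of *centers* at pairwise distance greater than $\rho$ in $Z$. Since $s>2\rho$, a tree of $Z$ that contains a center contains at least two. Walking around each tree shows that there are at most $2W/\rho$ centers.

Move each end of each chord in $I$ to a center within distance $\rho$. This gives a multigraph on the centers. If it had a cycle of at most $g$ edges, the last chord $e$ of that cycle would satisfy $d(e)\le3g\rho=s$, a contradiction. A nonempty multigraph with $v$ vertices and at least $2v$ edges has a subgraph of minimum degree at least three, and thus a cycle of at most $2\log_2v+2$ edges. It follows that $|I|\le4W/\rho$.

At most $W/\rho$ chords are longer than $\rho$. So at most $15gW/s$ chords have $d(e)>s$, and the $i$th largest value of $d$ is at most $15gW/i$. Therefore

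$$\sum_e d(e)=O(W\log^2N).$$

This holds for all lengths. By LP duality, we can send one unit between the ends of every chord, along earlier arcs, with total load $O(\log^2N)$ on each arc. Derandomized path rounding [16] turns a fractional routing of unit demands with load $C$ into single paths with load $O(C+\log N)$ in polynomial time. We obtain one cycle for each chord, with that chord as its last arc, and each arc lies on $O(\log^2N)$ of these cycles.

Take the union of the cycles of the chords in $A_j$, and let $F_j$ be a spanning forest of its intersection with $G_{j-1}$. This gives property 2.

The cycles of the chords in $G_j$ form a basis of the circulations of $G_j$, and those of chords in $G_{j-1}$ vanish on $A_j$. Hence $\delta$ agrees on $A_j$ with a combination of cycles of chords in $A_j$. Rerouting their arcs in $G_{j-1}$ through $F_j$ gives property 1. □

We call $\hat\delta$ the *lift* of $\delta$. Since $F_j$ is a forest, the lift is unique and linear in $\delta$. It is integral if $\delta$ is, and its entries are at most $\|\delta\|_1$ in absolute value. Let $\sigma_j$ denote the indicator vector of $U_j$.

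We now fix the parameters

$$\Lambda=c_0N,\qquad Q=12\Lambda N^3,\qquad \ell=\lceil\log_2(4\Lambda N^2Q)\rceil,$$

$$\theta=\frac1{\ell+1},\qquad D=8\omega+\frac{\ln(2N)}{\theta}.$$

Here $c_0$ is an integer constant large enough that $\Lambda\ge2D$ for all $N\ge2$. Note that $D=O(\log^2N)$.

Let $H$ be a positive integer. Let $\varphi$ be a combination of at most $N$ directed cycles whose weights are positive multiples of $1/H$. We call $\varphi$ *separated* if these cycles fall into nonempty classes $1,\dots,J$, where the weights of class $j$ lie in $(\mu_j,Q\mu_j]$ and $\mu_{j-1}\ge Q^2\mu_j$.

Assume that $\varphi$ is separated, and let $G_j$ be the union of the cycles of classes $1,\dots,j$. Each component of $G_j$ is strongly connected, and

$$\mu_j<\varphi_e\le NQ\mu_j\qquad(e\in A_j). \tag{4}$$

A *state* is a pair $(t,y)$ of a time and a real circulation of $G$. For a real vector $a$, the state is *$a$-good* if

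$$\sum_e \exp(-\theta a_e)\cosh\big(\theta(y_e-t\varphi_e)\big)\le N. \tag{5}$$

Goodness is preserved by increasing $a$ and by taking convex combinations of states. If $(t,y)$ is $a$-good and $w$ is a circulation, then $(t,y+w)$ is $(a+|w|)$-good. Finally, an $a$-good state with $a\le8\omega$ satisfies

$$|y-t\varphi|\le D. \tag{6}$$

The next three lemmas supply the operations of the algorithm.

**Lemma 2.** *Let $(t,y)$ be $a$-good, with $y$ integral outside $G_j$. We can find in polynomial time a circulation $r$ with $|r|\le\sigma_j$ such that $(t,y+r)$ is $(a+\theta\sigma_j)$-good and $y_e+r_e\in\{\lfloor y_e\rfloor,\lceil y_e\rceil\}$ for all $e\in A_j$.*

**Proof.** Let $y^*$ be any rounding of $y$. Then $y-y^*$ is a circulation of $G_j$. Let $w$ be the lift of its restriction to $A_j$. Write $w$ as the mean of a random rounding $w^*$ that takes at most $N+1$ values, and put $r=w^*-w$. On $A_j$ we have $y=y^*+w$ and $y+r=y^*+w^*$, so the entries there are rounded as required.

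Each $r_e$ has mean zero and lies in $[-1,1]$. By convexity, adding it multiplies the corresponding hyperbolic cosine in (5) by at most $\cosh\theta\le \exp(\theta^2/2)$ in expectation. Raising $a_e$ by $\theta$ multiplies the term by $\exp(-\theta^2)$.

So some value of $r$ multiplies the sum of the terms on $U_j$ by at most $\exp(-\theta^2/2)$, and it leaves the other terms unchanged. Because of this margin, evaluating these sums to relative precision $\theta^2/10$ suffices to find an $r$ that does not increase the sum. □

Call a cycle *$j$-admissible* if its arcs outside $G_j$ are traversed forward and form a simple directed cycle of $G/G_j$. Such a cycle meets each component of $G_j$ in at most one path.

**Lemma 3.** *For every $j$-admissible cycle $c$, there is a $(j-1)$-admissible cycle $c'$ that equals $c$ outside $G_j$ and satisfies $|c'|\le|c|+\sigma_j$.*

**Proof.** Suppose $c$ crosses a component of $G_j$ along a path $\pi$ from $v$ to $v'\ne v$. By strong connectivity, $G_j/G_{j-1}$ has a directed path $\pi_0$, possibly empty, from the image of $v$ to the image of $v'$. On $A_j$, the vector $\pi_0-\pi$ is a circulation of $G_j/G_{j-1}$.

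Add its lift to $\pi$. The result is an integral unit flow from $v$ to $v'$ that equals $\pi_0$ on $A_j$ and uses only arcs of $\pi$ and $U_j$. It contains a path $\pi'$ from $v$ to $v'$ that follows the signs of the flow. The arcs of $\pi'$ in $A_j$ belong to $\pi_0$ and connect its ends, so they are exactly the arcs of $\pi_0$. Replacing $\pi$ by $\pi'$ in every component gives $c'$. □

**Lemma 4.** *Let $\delta\ge0$ be an integral circulation of $G_j/G_{j-1}$ with $|\hat\delta|\le2$. Then $\hat\delta=c_1+\dots+c_\nu$, where $\nu\le2N$, the $c_i$ are $(j-1)$-admissible cycles in $U_j$, and $|c_1+\dots+c_i|\le3$ for all $i$.*

**Proof.** Decompose $\hat\delta$ into cycles that follow its signs, and process them one at a time. Each is a closed directed walk in $U_j/F_j$. Follow it from the tail $v_0$ of one of its arcs in $A_j$. Whenever the arcs not yet erased close a loop in $U_j/F_j$, erase the loop and output its lift.

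By Lemma 1, the graphs $U_j/F_j$ and $G_j/G_{j-1}$ have the same circulations, and hence the same simple cycles. So every output is a $(j-1)$-admissible cycle. The outputs sum to $\hat\delta$, and there are at most $\|\delta\|_1\le2N$ of them.

Consider the moment just after an output. Let $\pi$ be the part of the current cycle walked so far, ending at a vertex $v$. The arcs not yet erased, joined by paths in $F_j$, form a simple path $\pi'$ from $v_0$ to $v$. By uniqueness of lifts, the outputs from the current cycle sum to $\pi-\pi'$. The earlier cycles together with $\pi$ are bounded by $|\hat\delta|\le2$, and $|\pi'|\le1$. □

Put $a_j=8\sum_{i>j}\sigma_i$. A *plan of level $j$* is a finite sequence of $a_j$-good states from $(0,0)$ to $(H,H\varphi)$, all integral outside $G_j$. Each consecutive pair of states must be of one of two kinds.

- In a *pause*, time increases and the circulation does not change outside $G_j$.
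- A *jump* goes from $(t,y)$ to $(t,y+c)$, where $c$ is $j$-admissible and $(t,y)$ is $(a_j-|c|)$-good.

Every jump must be preceded and followed by a pause. If $0<j<J$, every pause must last at least $\Lambda/\mu_j$.

The two end states alone form a plan of level $J$. The following algorithm lowers the level by one.

**RefinePlan Algorithm**

Input: a plan of level $j\ge1$.
Output: a plan of level $j-1$.

Begin

1. In each jump, replace $c$ by the cycle $c'$ of Lemma 3. Keep the first state and change the second accordingly.
2. By linear interpolation, cut each pause into equal *intervals* of duration in $[\Lambda/\mu_j,2\Lambda/\mu_j)$. If $j=J$ and $H<\Lambda/\mu_J$, keep the single pause as one interval.
3. Apply Lemma 2 to every state except the two end states. For a jump, apply it to the first state and add the same $r$ to the second.
4. Put $\varepsilon=1/(2N^2Q\mu_j)$. While an interval lasts longer than $\varepsilon$, bisect it by inserting the average of its end states, rounded by Lemma 2.
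5. For each interval from $(t,y)$ to $(t',y')$, let $\delta$ be $y'-y$ restricted to $A_j$, and apply Lemma 4. For $i=1,\dots,\nu$, put $s_i=i/(\nu+1)$ and insert a jump by $c_i$ whose first state is

$$\Big((1-s_i)t+s_it',\ \ (1-s_i)y+s_iy'-s_i\hat\delta+c_1+\dots+c_{i-1}\Big). \tag{7}$$

End

Three points need proof: the states remain good, Lemma 4 applies in Step 5, and the new pauses are long enough for the next level.

**Theorem 1.** *Let $\varphi$ be separated. There is a nondecreasing function $Y$ from $[0,H]$ to the integral circulations with $Y(0)=0$, $Y(H)=H\varphi$, and $|Y(t)-t\varphi|\le D$ for all $t$. For rational $t$, the value $Y(t)$ can be computed in polynomial time.*

**Proof.** We check that RefinePlan returns a plan of level $j-1$. Write $a=a_j$ and $\sigma=\sigma_j$.

*Goodness.* Since $|c'|\le|c|+\sigma$, the first state of each old jump is $(a+\sigma-|c'|)$-good after Step 1. Hence all states are $(a+\sigma)$-good. For a jump, we use the former, stronger bound when applying Lemma 2 in Step 3.

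Step 4 has at most $\ell$ rounds, because $2\Lambda/(\mu_j\varepsilon)=4\Lambda N^2Q$. So Steps 3 and 4 add at most $(\ell+1)\theta\sigma=\sigma$ to the goodness vector. All states are then $(a+2\sigma)$-good, and the first states of old jumps are $(a+2\sigma-|c'|)$-good. In particular, (6) holds throughout these steps.

*The hypothesis of Lemma 4.* No step changes a state outside $G_j$. After Step 3, the increment $\delta$ of an interval on $A_j$ is therefore an integral circulation of $G_j/G_{j-1}$. If the interval has duration $\tau\ge\Lambda/\mu_j$, then (4) and (6) give

$$|\delta_e-\tau\varphi_e|\le2D\le\Lambda\le\tau\varphi_e\qquad(e\in A_j).$$

For the exceptional interval in Step 2, we have $\delta_e=\tau\varphi_e$ exactly. In both cases $0\le\delta_e\le2\tau\varphi_e$, and so

$$|\hat\delta|\le2\tau N^2Q\mu_j=\tau/\varepsilon.$$

Bisection keeps the increments nonnegative, because a rounded average of two integers lies between them. The two halves have lifts $\hat\delta/2+r$ and $\hat\delta/2-r$. Thus the strict inequality $|\hat\delta|<\tau/\varepsilon+2$ is preserved. At the end $\tau\le\varepsilon$, and integrality gives $|\hat\delta|\le2$.

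*The new jumps and pauses.* The state (7) differs by at most $5\sigma$ from a convex combination of $(a+2\sigma)$-good states. It is therefore $(a+7\sigma)$-good, and hence $(a_{j-1}-|c_i|)$-good. The second state of the jump is then $a_{j-1}$-good.

Outside $G_{j-1}$, the circulation in (7) equals $y+c_1+\dots+c_{i-1}$. So it is integral there, and the $\nu+1$ gaps around the new jumps are pauses of level $j-1$.

Every interval lasts at least $\varepsilon$ before Step 4. For the exceptional interval this follows from $H\ge1/(Q\mu_J)$, which holds because all weights are at least $1/H$. After Step 4, every interval lasts more than $\varepsilon/2$. For $j>1$, each new pause thus lasts at least

$$\frac{\varepsilon}{2(2N+1)}\ge\frac1{12N^3Q\mu_j}=\frac{\Lambda}{Q^2\mu_j}\ge\frac{\Lambda}{\mu_{j-1}}.$$

*The function $Y$.* After $J$ refinements we have a plan of level 0. Its circulations are integral and constant during pauses, and each jump adds a directed cycle. Let $Y$ be the resulting right-continuous step function. The bound (6) holds at both ends of each pause, and hence during it.

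*Running time.* Fix deterministic rules for all choices. The refinement of a pause depends only on its end states and the adjoining jumps. To find $Y(t)$, we keep just the pause containing $t$ and those jumps at each of the $J\le N$ levels. Within a level, we compute only the interval containing $t$ and follow at most $\ell$ bisections. Each level multiplies the common denominator of the stored states by an integer of polynomial length. The total time is polynomial. □

#### 4.2.2 General Cases

We remove the separation assumption by splitting the circulation in two. We then reduce arbitrary flows to circulations.

**Theorem 2.** *Let $u$ be a flow with integral net supplies on at most $N$ arcs, and let $H$ be a positive integer such that $Hu$ is integral. There are roundings $u^1,\dots,u^H$ of $u$ with sum $Hu$ such that*

$$\Big\|\sum_{s\le t}u^s-tu\Big\|_\infty=O(\log^2N)\qquad(1\le t\le H).$$

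*Each $u^t$ can be computed in time polynomial in the input length and $\log H$.*

**Proof.** Write $u$ as a convex combination of at most $N+1$ roundings, and let $u^0$ have the largest coefficient. Put $\varphi=|u-u^0|$. Reverse the arcs with $u_e<u^0_e$ and delete those with $u_e=u^0_e$. Then $\varphi$ is a circulation with

$$0<\varphi_e\le1-\frac1{N+1}. \tag{8}$$

Its 0/1 circulations correspond to the roundings of $u$. It suffices to find a suitable sequence of 0/1 circulations.

Decompose $H\varphi$ into at most $N$ directed cycles with positive integer weights, and divide by $H$. Give a cycle index $i$ if its weight lies in $(Q^{-i},Q^{1-i}]$. The cycles of even index form a separated circulation, and so do those of odd index. Apply Theorem 1 to each nonzero part and add the results. We obtain a nondecreasing integral circulation $Y(t)$ with error at most $2D$, which is exact at $0$ and $H$.

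Put $\Delta=2\Lambda(N+1)$. Cut $[0,H]$ at integer times into blocks of length in $[\Delta,2\Delta)$, or use one block if $H<\Delta$. The increment $\delta$ of $Y$ over a block of length $\tau$ satisfies $0\le\delta\le\tau$. For $\tau\ge\Delta$, this follows from $\delta\le\tau\varphi+4D$ and (8). For the single short block, $\delta=H\varphi$.

Now split each block of length $\tau>1$ into lengths $\tau'=\lfloor\tau/2\rfloor$ and $\tau-\tau'$. Give the first part a rounding $\delta'$ of $(\tau'/\tau)\delta$, and give the second part $\delta-\delta'$. Then $0\le\delta'\le\tau'$ and $0\le\delta-\delta'\le\tau-\tau'$. The error at the new time exceeds the larger error at the two ends by at most one.

After $O(\log\Delta)=O(\log N)$ rounds, all blocks have length one and all increments are 0/1 circulations. The total error is $2D+O(\log N)$. To compute one slot, we evaluate $Y$ at the ends of its block and follow one branch of the splitting. □

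### 4.3 Determine Schedule and Routes

It remains to encode sensing and routing in one network. We add arcs that measure the energy of each sensor, so that the errors on its different links do not add up.

**Theorem 3.** *Let $(x,f)$ be a nonnegative rational solution of (2) with $f$ acyclic, and let $H$ be a common denominator of its entries. There is a schedule of period $H$, whose totals over one period are exactly $Hx$ and $Hf$, with the following property. For a bound $D_n=O(\log^2n)$ depending only on $n$, and for every $t$, during the first $t$ slots:*

1. *the time for which sensor $i$ watches target $j$ is within $D_n$ of $tx_{ij}$;*
2. *the number of packets on link $(i,l)$ is within $D_n$ of $tf_{il}$;*
3. *the energy spent by sensor $i$ is within $D_nq_i$ of $tp_i$.*

*The configuration of slot $t$ can be computed deterministically in time polynomial in the input length, $\log H$, and $\log t$.*

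**Proof.** Give each target supply $k$, and give the BS demand $km$. For sensor $i$, create a sensing vertex, a receiving vertex, and a vertex $i_0$. An arc from target $j$ to the sensing vertex carries $x_{ij}$. The arcs from the sensing and receiving vertices to $i_0$ carry $\sum_jx_{ij}$ and $\sum_lf_{li}$, and we assign them the prices $e^S$ and $e^R$.

Sort the outgoing links of $i$ so that their costs are $\kappa_1\le\dots\le\kappa_d$, and put $\kappa_0=0$. Create a directed path $i_0,i_1,\dots,i_d$. The $s$th link leaves from $i_s$ and enters the appropriate receiving vertex or the BS. The arc $(i_{s-1},i_s)$ carries the total flow of links $s,\dots,d$, and we assign it the price $\kappa_s-\kappa_{s-1}$.

This defines an acyclic flow $u$ on $N=O(n^2)$ arcs. In any rounding of $u$, each target sends $k$ units and each sensing vertex passes at most one. The rounding therefore gives a schedule matrix, and its path decomposition gives the routes.

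The energy of sensor $i$ is the sum of price times flow over its priced arcs. These prices are nonnegative and sum to $q_i$. Theorem 2 now gives all three bounds for $t\le H$. The error is zero at time $H$, so periodic repetition preserves them. □

When all $h_i$ are zero and $L^*$ is finite, we may take an optimal LP solution and run each of the $H$ configurations for time $L^*/H$. This recovers the lifetime guarantee of [1] in their continuous-time model. For fixed slots and rechargeable batteries, we obtain the following.

**Theorem 4.** *Apply Theorem 3 to an optimal LP solution with acyclic $f$. If each capacity $E_i$ is increased by $2D_nq_i$, the schedule has lifetime at least $\lfloor L^*\rfloor$. If $L^*=\infty$, it runs forever with any capacities of at least $2D_nq_i$.*

**Proof.** By Theorem 3 and (3), in any $\tau$ consecutive slots sensor $i$ spends at most

$$\tau p_i+2D_nq_i\le\tau h_i+\frac{\tau}{L^*}E_i+2D_nq_i.$$

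The middle term on the right is at most $E_i$ for $\tau\le L^*$, and it is zero if $L^*=\infty$. Both claims follow from (1). □

## 5 Example and Lower Bound

### 5.1 A Numeric Example

Place $n=2R$ sensors at the points $(i,0)$ and $(i,1)$ for $1\le i\le R$, and place the BS at $(R+1,1)$. The transmission range is 1. There is one target, visible only to the sensor at $(1,0)$, and $k=1$. A transmission costs one unit and $e^S=e^R=0$, so every packet energy is 1. The recharge rate is $(R-i+1)/R$ at $(i,0)$ and $i/R$ at $(i,1)$.

There are $R$ shortest routes. Route $j$ follows the lower row to column $j$ and then follows the upper row. If these routes are used equally often, every sensor spends exactly what it recharges. Hence $L^*=\infty$ for all capacities.

The order of the routes determines the capacity needed. For $R=8$, repeating the order $1,2,\dots,8$ requires capacity 2, because the sensor at $(4,1)$ transmits in four consecutive slots while recharging two units. Repeating $1,5,3,7,2,6,4,8$ requires only $9/8$. For large even $R$, the increasing order requires capacity $R/4$.

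### 5.2 Lower Bound

Schmidt's theorem [17] gives an absolute constant $c_1>0$ with the following property. For any $\xi_1,\dots,\xi_R\in[0,1)$, there are $t\le R$ and $\alpha\in[0,1]$ such that

$$\big|\,\#\{s\le t:\xi_s<\alpha\}-t\alpha\,\big|\ge c_1\ln R.$$

Given $j_1,\dots,j_R\in\{1,\dots,R\}$, put $M_i(t)=\#\{s\le t:j_s\le i\}$. Apply the theorem to $\xi_s=(j_s-1)/R$ and take $i=\lceil\alpha R\rceil$. This yields

$$\max_{i,\,t\le R}|M_i(t)-ti/R|\ge c_1\ln R-1. \tag{9}$$

**Theorem 5.** *In the system of Section 5.1, perpetual operation requires a battery of capacity $\Omega(\log n)$. Moreover, for every even $n$ there is an $n\times n$ doubly stochastic workload matrix $x$ such that every infinite sequence of schedule matrices in its support, with $k=1$, has cumulative error $\Omega(\log n)$ in some entry at some time.*

**Proof.** Suppose a schedule runs forever with all capacities at most $\beta$. The total recharge per slot is $R+1$. A shortest route uses $R+1$ transmissions, and every other route uses more. The total stored energy therefore never rises, and it falls by at least one whenever a longer route is used. So eventually only shortest routes occur.

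Let $j_1,\dots,j_R$ be the routes in $R$ consecutive slots after that time. For $1\le i<R$, condition (1) at the sensors $(i,1)$ and $(i+1,0)$ gives

$$M_i(t)\le\beta+\frac{ti}{R},\qquad t-M_i(t)\le\beta+\frac{t(R-i)}{R}.$$

Thus $|M_i(t)-ti/R|\le\beta$, which also holds trivially for $i=0$ and $i=R$. By (9), $\beta\ge c_1\ln R-1$.

For the second claim, associate with route $j$ a permutation of the $2R$ points. It sends each transmitter on the route to the next one, sends $(R,1)$ to $(1,0)$, and fixes all other points. Let $x$ be the average of these $R$ permutation matrices.

Every permutation in the support of $x$ sends $(R,1)$ to $(1,0)$, and the other off-diagonal entries form an acyclic graph. So the support contains only these $R$ permutations. The diagonal entry at $(i,1)$ is zero exactly when $j\le i$. Its cumulative error is therefore $|M_i(t)-ti/R|$, and (9) applies again. □

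## 6 Conclusions

The workloads and data flows of a maximal lifetime solution can be scheduled with error $O(\log^2n)$ at all times, however long the schedule is. This extends the lifetime theorem of [1] to slotted systems with constant recharge rates, at the cost of $O(\log^2n)$ packets of battery capacity per sensor. The lower bound is $\Omega(\log n)$, and closing the remaining logarithmic gap is left open.

## References

[1] H. Liu, P. Wan, and X. Jia, "Maximal Lifetime Scheduling for Sensor Surveillance Systems with K Sensors to One Target," *IEEE Trans. Parallel and Distributed Systems*, vol. 17, 2006.

[2] H. Liu, X. Jia, P.-J. Wan, C.-W. Yi, S.K. Makki, and N. Pissinou, "Maximizing Lifetime of Sensor Surveillance Systems," *IEEE/ACM Trans. Networking*, vol. 15, 2007.

[3] H. Liu, X. Chu, Y.-W. Leung, X. Jia, and P.-J. Wan, "General Maximal Lifetime Sensor-Target Surveillance Problem and Its Solution," *IEEE Trans. Parallel and Distributed Systems*, vol. 22, 2011.

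[4] T. Gonzalez and S. Sahni, "Open Shop Scheduling to Minimize Finish Time," *J. ACM*, vol. 23, 1976.

[5] A. Goel, M. Kapralov, and S. Khanna, "Perfect Matchings in O(n log n) Time in Regular Bipartite Graphs," *SIAM J. Computing*, vol. 42, 2013.

[6] A. Kansal, J. Hsu, S. Zahedi, and M.B. Srivastava, "Power Management in Energy Harvesting Sensor Networks," *ACM Trans. Embedded Computing Systems*, vol. 6, 2007.

[7] R. Tijdeman, "The Chairman Assignment Problem," *Discrete Math.*, vol. 32, 1980.

[8] S.K. Baruah, N.K. Cohen, C.G. Plaxton, and D.A. Varvel, "Proportionate Progress: A Notion of Fairness in Resource Allocation," *Algorithmica*, vol. 15, 1996.

[9] C.-S. Chang, W.-J. Chen, and H.-Y. Huang, "On Service Guarantees for Input-Buffered Crossbar Switches: A Capacity Decomposition Approach by Birkhoff and von Neumann," *Proc. IWQoS*, 1999.

[10] M. Rosenblum, M.X. Goemans, and V. Tarokh, "Universal Bounds on Buffer Size for Packetizing Fluid Policies in Input Queued, Crossbar Switches," *Proc. IEEE INFOCOM*, 2004.

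[11] V.S. Grinberg and S.V. Sevast'yanov, "Value of the Steinitz Constant," *Functional Analysis and Its Applications*, vol. 14, 1980.

[12] H.N. Gabow, "Using Euler Partitions to Edge Color Bipartite Multigraphs," *Int'l J. Computer and Information Sciences*, vol. 5, 1976.

[13] B. Awerbuch, Y. Azar, and Y. Bartal, "On-Line Generalized Steiner Problem," *Theoretical Computer Science*, vol. 324, 2004.

[14] M. Freedman and M. Hastings, "Building Manifolds from Quantum Codes," *Geometric and Functional Analysis*, vol. 31, 2021.

[15] J. Spencer, "Balancing Games," *J. Combinatorial Theory, Series B*, vol. 23, 1977.

[16] P. Raghavan, "Probabilistic Construction of Deterministic Algorithms: Approximating Packing Integer Programs," *J. Computer and System Sciences*, vol. 37, 1988.

[17] W.M. Schmidt, "Irregularities of Distribution VII," *Acta Arithmetica*, vol. 21, 1972.
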